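# OSGOOD'S CONDITION IS SUFFICIENT FOR THE WEIERSTRASS FIELD THEOREM, AND NECESSARY FROM DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

## Introduction

By the theorem of Weierstrass, extremals which form a smooth field and satisfy the transversality and maximum conditions are minimizers. This paper determines which moduli of continuity of the field can replace smoothness.

Much of the sufficiency theory of optimal control was built to weaken that assumption. It includes the regular syntheses of Boltyanskii [5] and Brunovský [6], and Young's concourse of flights [17] with its extensions by Nowakowski [13] and Susłowska [16]. In these works the family of extremals consists of pieces which depend differentiably on parameters. Piccoli and Sussmann [14] ask only for a weak differentiability with respect to the initial point, off a thin set. Hamiltonian constructions with reduced smoothness are given in [1], [15]. The common method is to differentiate across the family and so to prove that the Hilbert integral is independent of the path.

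We consider a Bolza problem with a free right endpoint, a compact control set, and data whose first derivatives in the state are Lipschitz. Let a continuous feedback have a concave modulus of continuity $\omega$ in the state, and let all its trajectories satisfy the maximum principle. We prove that they are optimal in the region they cover whenever

$$\int_0^1\frac{dr}{\omega(r)}=\infty \tag{O}$$

(Theorem 5.1). No regularity of the cost or of the conjugate functions is assumed. Such a flow need not be differentiable, or even Hölder continuous on any interval of time, so we replace differentiation by a counting argument. The argument also applies to discontinuous syntheses on the whole space, provided that the cost is locally Hölder and the controls satisfy an Osgood estimate in the canonical variables (Theorem 5.2).

If (O) fails, then so does the theorem, in every dimension $n\ge3$. For each such $\omega$ we construct a $C^\infty$ Lagrangian, strictly convex in the velocity, and a field with modulus $\omega$ which is $C^\infty$ except at one point. All its trajectories satisfy the maximum principle with transversality, and its cost and conjugate field are $C^\infty$ everywhere. Nevertheless, an open set of these trajectories are not even weak local minimizers (Theorem 6.1).

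Condition (O) is known to be the threshold for uniqueness in the continuity equation [2], [9], [11]. Those results concern measures and densities. Here the transported object is a differential form which is merely continuous, and the maximum condition is used to control it.

Our positive results do not contain those of [14], [16], [17], which allow trajectories to merge and treat other data or end conditions. We do not decide whether (O) is necessary for $n\le2$.

## 1. Preliminary notions and assumptions

Let $\Pi=[0,1]\times\mathbb R^n$ and let $U\subset\mathbb R^m$ be compact. The functions $f:\Pi\times U\to\mathbb R^n$, $f^0:\Pi\times U\to\mathbb R$ and $l:\mathbb R^n\to\mathbb R$ are subject throughout to the following hypothesis.

**H1.** The functions $f,f^0$ are bounded, continuous, and differentiable in $x$. The functions $f,f^0,f_x,f^0_x$ are Lipschitz in $(x,u)$, uniformly in $t$. The function $l$ and its gradient are Lipschitz.

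Let $U(t)\subset U$ be given sets. In the theorems $U(t)=U$; smaller sets serve only to localize a proof.

DEFINITION 1.1. A pair $(x,u)$ on $[t_0,1]$ is *admissible* if $u$ is measurable, $x$ is absolutely continuous, and $u(t)\in U(t)$, $\dot x=f(t,x,u)$ a.e. For $t\in[t_0,1]$ we put

$$I_t(x,u)=l(x(1))+\int_t^1f^0(\tau,x(\tau),u(\tau))\,d\tau .$$

The *value function* $V(t,\xi)$ is the infimum of $I_t$ over the admissible pairs on $[t,1]$ with $x(t)=\xi$.

By Gronwall's inequality, the cost of a fixed control is Lipschitz in the initial state, with a uniform constant. Hence $V$ is Lipschitz in the state. If $U(t)=U$, it is Lipschitz on $\Pi$.

Put $H(t,x,y,u)=y\cdot f(t,x,u)-f^0(t,x,u)$.

DEFINITION 1.2. The *conjugate function* of an admissible pair is the solution of

$$\dot y=-H_x(t,x,y,u),\qquad y(1)=-\nabla l(x(1)). \tag{1.1}$$

Following [17], we call the pair a *line of flight* if, for almost all $t$,

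$$H(t,x(t),y(t),u(t))\ge H(t,x(t),y(t),v)\quad\text{for all } v\in U(t). \tag{1.2}$$

We write $z(t)=I_t(x,u)$ for its remaining cost.

All conjugate functions are bounded by one constant. For two lines of flight we use the notation

$$d=|x_1-x_2|+|y_1-y_2|,\qquad \Delta_{12}=z_2-z_1+y_1\cdot(x_2-x_1).$$

DEFINITION 1.3. A family of lines of flight is *synchronized* if all its members through a point $(t,x)$ have the same value $z(t)$. This value is denoted by $J(t,x)$ and is called the *cost* of the family.

Clearly $J\ge V$, with equality for $t=1$.

## 2. Fields and the Hilbert integral

DEFINITION 2.1. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. It is an *Osgood modulus* if (O) holds.

Note that $\omega(r)/r$ is nonincreasing.

DEFINITION 2.2. Let $U(t)=U$ and let $D$ be relatively open in $\Pi$. A continuous function $\hat u:D\to U$ is a *field* on $D$ if:

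a) from each point of $D$ there issues, forward in time, exactly one solution of $\dot x=f(t,x,\hat u(t,x))$, and its graph stays in $D$ up to and including $t=1$;

b) this solution, with the control $\hat u(t,x(t))$, is a line of flight.

The field *has modulus* $\omega$ if on each compact subset of $D$, for some constant $c$,

$$|\hat u(t,x)-\hat u(t,x')|\le c\,\omega(|x-x'|). \tag{2.1}$$

For an Osgood modulus, the uniqueness in a) is automatic.

The lines of a field form a synchronized family. Let $y(t,x)$ be the initial value of the conjugate function of the line issuing from $(t,x)$, and let

$$h(t,x)=H(t,x,y(t,x),\hat u(t,x)).$$

The *Hilbert integral* is the curvilinear integral of the form

$$\alpha=y\cdot dx-h\,dt .$$

DEFINITION 2.3. A field is *exact* if $J\in C^1(D)$ and $\alpha=-dJ$. It is *optimal* if, for every $(t_0,x_0)\in D$, its line from this point minimizes $I_{t_0}$ among the admissible pairs with $x(t_0)=x_0$ whose trajectories have graphs in $D$.

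## 3. Auxiliary lemmas

In this section $C$ and $K$ denote constants depending only on the data.

LEMMA 3.1. *Let $(x,u)$ be a line of flight and $(\tilde x,\tilde u)$ an admissible pair. Let $\tilde z$ be any primitive of $-f^0(t,\tilde x,\tilde u)$, and put $\Delta=\tilde z-z+y\cdot(\tilde x-x)$. Then, a.e. on the common interval,*

$$\dot\Delta\le C|\tilde x-x|\,\bigl(|\tilde x-x|+|\tilde u-u|\bigr).$$

*If $\tilde u=u$, then $|\dot\Delta|\le C|\tilde x-x|^2$.*

Proof. By (1.1),

$$\dot\Delta=H(t,\tilde x,y,\tilde u)-H(t,x,y,u)-H_x(t,x,y,u)\cdot(\tilde x-x).$$

By H1, this differs by at most $C|\tilde x-x|^2$ from

$$\bigl[H(t,x,y,\tilde u)-H(t,x,y,u)\bigr]+\bigl[H_x(t,x,y,\tilde u)-H_x(t,x,y,u)\bigr]\cdot(\tilde x-x).$$

The first bracket is nonpositive by (1.2), and the second has norm at most $C|\tilde u-u|$. Both vanish if $\tilde u=u$. ∎

The next lemma is the usual semiconcavity estimate (compare [8]).

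LEMMA 3.2. *Along any line of flight, for all $\xi\in\mathbb R^n$,*

$$V(t,\xi)\le z(t)-y(t)\cdot(\xi-x(t))+K|\xi-x(t)|^2 .$$

Proof. Let $\tilde x$ issue from $(t,\xi)$ with the control $u$, and let $\tilde z$ be its remaining cost. Then $|\tilde x-x|\le C|\xi-x(t)|$ on $[t,1]$. The end condition in (1.1) gives $|\Delta(1)|\le C|\xi-x(t)|^2$. By Lemma 3.1, $\Delta(t)\le K|\xi-x(t)|^2$. Finally, $V(t,\xi)\le\tilde z(t)$. ∎

With a line of flight we associate the function $w=y+(2K+1)x$. As in Minty's parametrization of monotone sets [12], these $n$ numbers almost determine the position, conjugate vector and cost of an almost optimal line.

LEMMA 3.3. *Suppose that two lines of flight satisfy, at a time $s$,*

$$z_i(s)\le V(s,x_i(s))+r^2\quad(i=1,2),\qquad |w_1(s)-w_2(s)|\le r .$$

*Then $d(s)\le Cr$ and $\Delta_{12}(s)\ge-Cr^2$.*

Proof. All functions are evaluated at $s$. By Lemma 3.2, each of $\Delta_{12},\Delta_{21}$ is at most $K|x_2-x_1|^2+r^2$. Moreover,

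$$\Delta_{12}+\Delta_{21}=-(y_2-y_1)\cdot(x_2-x_1). \tag{3.1}$$

It follows that

$$r|x_2-x_1|\ge(w_2-w_1)\cdot(x_2-x_1)\ge|x_2-x_1|^2-2r^2 .$$

Hence $|x_2-x_1|\le2r$, and then $|y_2-y_1|\le Cr$. Identity (3.1) and the upper bound for $\Delta_{21}$ give the lower bound for $\Delta_{12}$. ∎

Fix a modulus $\omega$. For $0<r<1$ put

$$\varepsilon=\frac1{8n},\qquad R=r^{1-\varepsilon},\qquad \sigma=r^{2\varepsilon},\qquad T(r)=\int_r^R\frac{d\rho}{\omega(\rho)} . \tag{3.2}$$

LEMMA 3.4. *Let $M\ge1$ and $\eta\le T(r)/M$. If a continuous function $p\ge0$ satisfies*

$$p(\lambda)\le Mr+M\int_0^\lambda\omega(p(\lambda'))\,d\lambda'\quad\text{on }[0,\eta],$$

*then $p\le MR$ on $[0,\eta]$.*

Proof. The right-hand side $q$ satisfies $\dot q\le M\omega(q)$. Since $\omega(M\rho)\le M\omega(\rho)$,

$$\int_{Mr}^{q(\eta)}\frac{d\rho}{\omega(\rho)}\le M\eta\le T(r)\le\int_{Mr}^{MR}\frac{d\rho}{\omega(\rho)} .$$

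Thus $p\le q(\eta)\le MR$. ∎

LEMMA 3.5. *Let $g$ be continuous on $[t,s]$ and let $\eta\ge0$. Suppose that $[t,s]$ is a union of $N$ sets, and that $g(\tau_1)-g(\tau_2)\le\eta$ whenever $\tau_1<\tau_2$ belong to the same set. Then $g(t)-g(s)\le N\eta$.*

Proof. By continuity we may replace the sets by their closures. Put $\tau_0=t$. If $\tau_j<s$, then one of the sets contains both $\tau_j$ and some larger number, since the covering is finite and closed. Let $\tau_{j+1}$ be the maximum of this set. No set is chosen twice, so $s$ is reached in at most $N$ steps. At each step $g$ decreases by at most $\eta$. ∎

## 4. Lines of flight in a funnel

DEFINITION 4.1. Let $\bar x$ and $\varrho>0$ be Lipschitz functions on $[t_0,1]$. The set

$$Q=\{(t,x):\ t_0\le t\le1,\ |x-\bar x(t)|<\varrho(t)\}$$

is a *funnel* if, for almost all $t$, we have $|f(t,x,v)-\dot{\bar x}(t)|\le\dot\varrho(t)$ whenever $(t,x)\in Q$ and $v\in U(t)$. For $\delta>0$, the subset on which $|x-\bar x(t)|\le\varrho(t)-\delta$ is denoted by $Q_\delta$.

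Along an admissible trajectory in $Q$, the function $\varrho-|x-\bar x|$ does not decrease. Therefore no admissible trajectory can leave $Q_\delta$.

Fix a funnel $Q$ and a synchronized family which has a member through every point of $Q$. We assume the following.

**H2.** There is a constant $c$ such that

$$\int_t^s|u_1-u_2|\,d\tau\le c\,d(s)+c\int_t^s\omega(d(\tau))\,d\tau$$

for any interval $[t,s]$ and any two members whose graphs over this interval lie in $Q$.

**H3.** The cost $J$ is continuous on $Q$, and one of the following holds:

(i) $|u_1-u_2|\le c\,\omega(|x_1-x_2|)$ a.e., for any two members, while both are in $Q$;

(ii) $|J(t,x)-J(t,x')|\le c|x-x'|^\gamma$ in $Q$, for some $\gamma\in(0,1]$.

In case (i) we set $\gamma=1$. Put $\beta=\gamma\varepsilon/2$. Constants may now depend also on $Q,\omega,c,\gamma$, but not on $r,\delta,t,s$ or on a control.

LEMMA 4.1. *There are $c_0,r_*>0$ with the following property. Let $0<r<r_*$, $\delta>0$, $s\in[t_0,1]$, and suppose that*

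$$J(s,x)\le V(s,x)+r^2\quad\text{whenever }(s,x)\in Q_\delta. \tag{4.1}$$

*Then $J(t,\xi)\le V(t,\xi)+r^\beta$ for all $(t,\xi)\in Q_{\delta+\sigma}$ with $s-c_0T(r)\le t\le s$.*

Proof. Fix such a point $(t,\xi)$. We may suppose that $t<s$.

*Step 1: division into boxes.* Consider the members of the family which meet $Q_\delta$ at some time in $[t,s]$. They are in $Q_\delta$ at time $s$, so their vectors $w(s)$ lie in a fixed bounded set. Divide this set into at most $Cr^{-n}$ cells of diameter at most $r$. Divide $[t,s]$ into at most $2/R$ intervals of length at most $R$.

To a cell and an interval we assign a *box*. It consists of the points $(\tau,x(\tau))\in Q_\delta$ such that $\tau$ is in the interval and $x$ is the trajectory of a member with $w(s)$ in the cell. There are at most $Cr^{-n}R^{-1}$ boxes, and they cover the part of $Q_\delta$ over $[t,s]$.

Take two points $(\tau_1,x_1(\tau_1))$ and $(\tau_2,x_2(\tau_2))$ of one box, with $\tau_1\le\tau_2$ and with members as in its definition. Both members lie in $Q_\delta$ over $[\tau_2,s]$. By (4.1) and Lemma 3.3,

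$$d(s)\le Cr,\qquad \Delta_{12}(s)\ge-Cr^2 .$$

The state and conjugate equations give $|\dot d|\le C(d+|u_1-u_2|)$. By Gronwall's inequality and H2, the function

$$p(\lambda)=d(s-\lambda)+\int_{s-\lambda}^s|u_1-u_2|\,d\tau$$

satisfies the inequality of Lemma 3.4 with a fixed $M$. If $c_0\le1/M$, we obtain

$$d\le CR\ \text{ on }[\tau_2,s],\qquad \int_{\tau_2}^s|u_1-u_2|\,d\tau\le CR .$$

As $f$ is bounded, each box has diameter at most $CR$. Integrating the inequality of Lemma 3.1 over $[\tau_2,s]$, we also get

$$\Delta_{12}(\tau_2)\ge-CR^2. \tag{4.2}$$

*Step 2: a competitor gains little in one box.* Let $(\tilde x,\tilde u)$ be an admissible pair on $[t,1]$ which starts in $Q_\delta$. The function

$$g(\tau)=J(\tau,\tilde x(\tau))+\int_t^\tau f^0(\tau',\tilde x,\tilde u)\,d\tau'$$

is continuous by H3. Suppose that $\tilde x$ passes through the two points considered in Step 1. Apply Lemma 3.1 to $(x_1,u_1)$ and $(\tilde x,\tilde u)$, choosing $\tilde z(\tau_1)=z_1(\tau_1)$. Then $\Delta(\tau_1)=0$. The interval $[\tau_1,\tau_2]$ has length at most $R$, and on it $|\tilde x-x_1|\le CR$ and $|\tilde u-u_1|\le C$. Therefore $\Delta(\tau_2)\le CR^2$. Since $\tilde x(\tau_2)=x_2(\tau_2)$, estimate (4.2) yields

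$$g(\tau_1)-g(\tau_2)=\tilde z(\tau_2)-z_2(\tau_2)=\Delta(\tau_2)-\Delta_{12}(\tau_2)\le CR^2 .$$

Thus, if the graph of $\tilde x$ meets $N$ boxes, Lemma 3.5 gives

$$g(t)\le g(s)+CNR^2. \tag{4.3}$$

*Step 3: a nearby competitor meets few boxes.* As in [5], we move the initial point of the competitor. Fix an admissible control $\tilde u$ on $[t,1]$. For $|v|\le\sigma$, let $\tilde x_v$ be its trajectory from $(t,\xi+v)$. All these trajectories lie in $Q_\delta$.

If $\tilde x_v$ and $\tilde x_{v'}$ meet the same box, then at some common time their distance is at most $CR$. They solve the same Lipschitz equation, so $|v-v'|\le C_1R$ for a constant $C_1$.

In the ball $|v|\le\sigma$ choose a maximal set of points with mutual distances greater than $C_1R$. By comparison of volumes, it has at least $(\sigma/(C_1R))^n$ points. Each box is met by at most one of the corresponding trajectories. Hence one of them, $\tilde x_v$, meets $N$ boxes, where

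$$NR^2\le Cr^{-n}R^{-1}(R/\sigma)^nR^2=Cr^{1-(3n+1)\varepsilon}\le Cr^{1/2}.$$

From (4.3), (4.1) and the Lipschitz dependence of the cost on the initial state,

$$J(t,\xi+v)\le I_t(\tilde x_v,\tilde u)+r^2+Cr^{1/2}\le I_t(\tilde x_0,\tilde u)+C\sigma. \tag{4.4}$$

*Step 4: return to the point $\xi$.* We claim that

$$|J(t,\xi)-J(t,\xi+v)|\le Cr^{\gamma\varepsilon}. \tag{4.5}$$

In case (ii) this is immediate. In case (i), divide the segment from $\xi$ to $\xi+v$ into at most $2\sigma/r$ parts of length at most $r$. Choose a member of the family through each division point at time $t$. For two consecutive members, Gronwall's inequality and (i) show that

$$p(\lambda)=|x_1-x_2|(t+\lambda)+\int_t^{t+\lambda}|u_1-u_2|\,d\tau$$

satisfies the inequality of Lemma 3.4 with a fixed $M$. After decreasing $c_0$ if necessary, we have $p\le CR$ on $[0,s-t]$.

By addition, the same quantity for the first and the last member is at most $C\sigma R/r=Cr^\varepsilon$. So their positions at time $s$, and their integrals of $f^0$ over $[t,s]$, differ by at most $Cr^\varepsilon$. At those positions $V\le J\le V+r^2$, and $V(s,\cdot)$ is Lipschitz. This proves (4.5).

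Combining (4.4) with (4.5) and taking the infimum over $\tilde u$, we obtain $J(t,\xi)\le V(t,\xi)+Cr^{2\beta}$. This implies the assertion if $r_*$ is small. ∎

Each use of Lemma 4.1 enlarges the error from $r^2$ to $r^\beta$. Condition (O) allows us to bear this loss.

LEMMA 4.2. *If $\omega$ is an Osgood modulus and H2, H3 hold, then $J=V$ in $Q$.*

Proof. Put $q=1/(1-\varepsilon)$ and $\rho_j=\exp(-q^j)$. Then $\rho_j^{1-\varepsilon}=\rho_{j-1}$, so (O) says that $\sum_jT(\rho_j)=\infty$. Choose an integer $e$ with $q^e\beta\ge2$. The series diverges over some residue class modulo $e$. Thus, for some $j$, the numbers $r_k=\rho_{j+ke}$ satisfy

$$\sum_kT(r_k)=\infty,\qquad r_k^\beta\le r_{k-1}^2,\qquad \sum_kr_k^{2\varepsilon}<\infty .$$

Fix $\delta>0$ and an index $p$ with $r_p<r_*$. Choose $N$ such that $c_0\sum_{k=p}^NT(r_k)\ge1$. We start at $s=1$, where $J=V$, and apply Lemma 4.1 with $r=r_N,r_{N-1},\dots$ on successive intervals, going backward in time. The conclusion of each step supplies hypothesis (4.1) for the next. The time $t_0$ is reached no later than the step with $r_p$. Consequently,

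$$V\le J\le V+r_p^\beta\quad\text{in }Q_{\delta+\delta_p},\qquad \delta_p=\sum_{k\ge p}r_k^{2\varepsilon}.$$

Let $p\to\infty$ and then $\delta\to0$. ∎

## 5. Sufficient conditions for a minimum

THEOREM 5.1. *Assume H1. Every field which has an Osgood modulus is exact and optimal.*

Proof. By Osgood's theorem, the trajectories of the field depend continuously on the initial point. So do their controls, since $\hat u$ is continuous. Hence $J,y,h$ are continuous in $D$.

Fix $(t_0,x_0)\in D$ with $t_0<1$, and let $(\bar x,\bar u)$ be the line of the field from this point. Choose $\varrho_1>0$ such that the compact tube

$$\{(t,x):\ t_0\le t\le1,\ |x-\bar x(t)|\le\varrho_1\}$$

lies in $D$. Let $c$ be the constant in (2.1) for this tube. By H1 and the concavity of $\omega$, there is $c_1>0$ such that, for $0<\rho\le\varrho_1$,

$$|f(t,x,v)-\dot{\bar x}(t)|\le c_1\omega(\rho)\quad\text{if }\ |x-\bar x(t)|\le\rho,\ \ |v-\bar u(t)|\le c\,\omega(\rho).$$

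Solve $\dot\varrho=c_1\omega(\varrho)$ with $\varrho(1)=\varrho_1$. By (O), the solution is positive on $[t_0,1]$. Restrict the controls to

$$U(t)=\{v\in U:\ |v-\bar u(t)|\le c\,\omega(\varrho(t))\}.$$

Then $\bar x$ and $\varrho$ define a funnel $Q$ of the restricted problem.

While a line of the field is in $Q$, its control belongs to $U(t)$ by (2.1). Thus a line issuing from a point of $Q$ stays in $Q$ and is a line of flight of the restricted problem. These lines satisfy H3(i), and hence H2. By Lemma 4.2, $J$ coincides in $Q$ with the value function of the restricted problem. Lemma 3.2 now gives

$$J(t_0,x')\le J(t_0,x)-y(t_0,x)\cdot(x'-x)+K|x'-x|^2$$

for all $x,x'$ near $x_0$. Interchanging $x$ and $x'$ and using the continuity of $y$, we obtain $J_x(t_0,x_0)=-y(t_0,x_0)$. For $t_0=1$ this equality follows from (1.1). Thus $J_x=-y$ throughout $D$.

Along the line issuing from $(t,x)$ we have

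$$J(t+\eta,x(t+\eta))-J(t,x)=-\eta f^0(t,x,\hat u(t,x))+o(\eta)\qquad(\eta\downarrow0).$$

Since $J_x=-y$ is continuous, the right derivative of $J$ in $t$ exists and equals $h$. Both $J$ and $h$ are continuous, so $J\in C^1(D)$ and $dJ=-\alpha$.

Finally, let $(x,u)$ be an admissible pair of the original problem which starts at $(t_0,x_0)$ and has its graph in $D$. Integrating $dJ$ along this graph, we obtain the formula of Weierstrass

$$I_{t_0}(x,u)-J(t_0,x_0)=\int_{t_0}^1\bigl[h(t,x(t))-H(t,x(t),y(t,x(t)),u(t))\bigr]dt. \tag{5.1}$$

By continuity, (1.2) holds at every time on each line of the field. The integrand in (5.1) is therefore nonnegative. ∎

The next theorem allows several lines, with different conjugate functions and controls, to issue from one point.

THEOREM 5.2. *Assume H1 and $U(t)=U$. Let a synchronized family of lines of flight cover $\Pi$ and satisfy H2, with an Osgood modulus, on every bounded subset of $\Pi$. Then all its members are global minimizers if and only if its cost $J$ is locally Hölder continuous on $\Pi$.*

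Proof. If all members are minimizers, then so are their terminal arcs. Hence $J=V$, which is Lipschitz. Conversely, let $M$ be a bound for $|f|$. The sets $\{|x|<k+Mt\}$, $k=1,2,\dots$, are funnels which exhaust $\Pi$. On each of them H2 and H3(ii) hold. By Lemma 4.2, $J=V$. ∎

In particular, H2 holds if the controls are given by one function of $(t,x,y)$ which has an Osgood modulus in $(x,y)$ on bounded sets, uniformly in $t$.

## 6. The necessity of Osgood's condition

We need a differential form which is expanded at a constant rate by a flow. On the suspension of a hyperbolic automorphism of the torus such a form is well known. It underlies the dynamo of [4] and the non-isotropic invariant manifold of Arnaud and Féjoz [3]. To bring it into $\mathbb R^3$ we remove a neighbourhood of a periodic orbit, in the spirit of Franks and Williams [10].

We use one classical fact (see [7], Chapter 5). The complement of the figure-eight knot in $S^3$ is diffeomorphic to the mapping torus of

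$$P=\begin{pmatrix}2&1\\1&1\end{pmatrix}$$

acting on $\mathbb T^2\setminus\{0\}$. This mapping torus is therefore diffeomorphic to an open subset of $\mathbb R^3$.

LEMMA 6.1. *On $\mathbb R^3$ there exist a vector field $X$ and a 1-form $a\not\equiv0$, both of class $C^\infty$ and with compact support, such that*

$$i_Xa=0,\qquad i_Xda=a. \tag{6.1}$$

Proof. Let $e^{\pm\kappa}$, $\kappa>0$, be the eigenvalues of $P$. Choose linear coordinates $\xi,\eta$ in $\mathbb R^2$ with $\xi\circ P=e^\kappa\xi$ and $\eta\circ P=e^{-\kappa}\eta$. Let $\mathcal M$ be the quotient of $\mathbb T^2\times\mathbb R$ by the map $(p,s)\mapsto(Pp,s-1)$. The forms and vector fields

$$ds,\qquad \psi=e^{\kappa s}d\xi,\qquad Y=\partial_s,\qquad Z=e^{\kappa s}\partial_\eta$$

are invariant under this map and descend to $\mathcal M$. They satisfy

$$\psi(Y)=\psi(Z)=0,\qquad d\psi=\kappa\,ds\wedge\psi .$$

Let $\Gamma$ be the circle $p=0$. Near $\Gamma$ the functions $p_1=e^{\kappa s}\xi$ and $p_2=e^{-\kappa s}\eta$ are well defined. Together with $s$ mod $1$, they are coordinates on a solid torus $p_1^2+p_2^2<3\delta$, for a small $\delta>0$.

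Choose a smooth nondecreasing function $G$ which is negative on $[0,\delta)$, positive on $(\delta,\infty)$, equal to $1$ on $[2\delta,\infty)$, and has $G'(\delta)>0$. Put $g=G(p_1^2+p_2^2)$ in the solid torus and $g=1$ outside it. Let

$$\mu=dg+\kappa g^2ds .$$

We claim that $\mu(Y)$ and $\mu(Z)$ have no common zero on the compact set $\{g\ge0\}$. Outside the solid torus, $\mu(Y)=\kappa$. Inside it,

$$\mu(Z)=2p_2G',\qquad \mu(Y)=2\kappa(p_1^2-p_2^2)G'+\kappa g^2 .$$

If $\mu(Z)=0$, then $\mu(Y)=2\kappa p_1^2G'+\kappa g^2$. This is positive when $g>0$. When $g=0$ we have $G'>0$, hence $p_2=0$ and $p_1^2=\delta$, and it is positive again. The claim follows.

Near $\{g\ge0\}$ define

$$X=g^2\,\frac{\mu(Y)Y+\mu(Z)Z}{\mu(Y)^2+\mu(Z)^2}.$$

Multiply this field by a cutoff function equal to $1$ on $\{g\ge0\}$, so that it becomes smooth with compact support in $\mathcal M\setminus\Gamma$. Put $a=e^{-1/g}\psi$ where $g>0$, and $a=0$ elsewhere. The form $a$ is smooth, and its support is a compact subset of $\mathcal M\setminus\Gamma$.

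Where $g>0$ we have

$$da=g^{-2}\mu\wedge a,\qquad a(X)=0,\qquad \mu(X)=g^2,$$

which gives (6.1). Where $g\le0$, both $a$ and $da$ vanish. It remains to carry $X$ and $a$ to an open subset of $\mathbb R^3$ diffeomorphic to $\mathcal M\setminus\Gamma$, and to extend them by zero. ∎

We shall run the flow of $X$ for an infinite time $\theta$ while shrinking it to a point with a scale $L$. The next lemma uses the fact that a convergent integral tolerates an unbounded weight (compare [9], Lemma 2.4).

LEMMA 6.2. *Suppose that the modulus $\omega$ does not satisfy* (O). *Then there are $C^\infty$ functions $L>0$ and $\theta$ on $[0,1)$, with $L$ decreasing to $0$ as $t\to1$, such that:*

a) $|\dot L|\le L\dot\theta\le\min\{\omega(L),\sqrt L\}$;

b) *$e^{-\theta}=O(L^N)$ for every $N$;*

c) *each derivative of $L$ or $\theta$ is $O(L^{-N})$ for some $N$ depending on its order.*

Proof. The function

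$$F(\lambda)=\frac{e^{-\lambda}}{\omega(e^{-\lambda})}+e^{-\lambda/2}$$

is nonincreasing on $\mathbb R$. It is integrable at $+\infty$ because (O) fails. Hence there is a nondecreasing function $\nu$, tending to $\infty$ at $+\infty$, such that

$$1\le\nu(\lambda)\le1+|\lambda|,\qquad \int_0^\infty\nu(\lambda)F(\lambda-1)\,d\lambda<\infty .$$

Let $\tilde F,\tilde\nu$ be the convolutions of $F,\nu$ with a smooth probability density supported in $[0,1]$. Then

$$F(\lambda)\le\tilde F(\lambda)\le F(\lambda-1),\qquad \nu(\lambda-1)\le\tilde\nu(\lambda)\le\nu(\lambda).$$

The integral of $\tilde\nu\tilde F$ converges at $+\infty$ and diverges at $-\infty$. So we can define $\lambda(t)$, $L(t)$ and $\theta(t)$ by

$$1-t=\int_{\lambda(t)}^\infty\tilde\nu\tilde F,\qquad L=e^{-\lambda(t)},\qquad \theta=\int_0^{\lambda(t)}\tilde\nu .$$

We have

$$0<\dot\lambda=\frac1{\tilde\nu\tilde F}\le\dot\theta=\frac1{\tilde F}\le\min\Bigl\{\frac{\omega(L)}L,\ L^{-1/2}\Bigr\},$$

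which gives a). Since $\theta/\lambda\to\infty$, b) holds. As $\lambda\to\infty$, the functions $\tilde F,\tilde\nu$ and all their derivatives in $\lambda$ are $O(\lambda)$, while $1/\tilde F\le e^{\lambda/2}$ and $1/\tilde\nu\le1$. Repeated differentiation gives c). ∎

Put $\Lambda(u)=|u|^2e^{-1/|u|}$ for $u\in\mathbb R^3\setminus\{0\}$, and $\Lambda(0)=0$. This function is $C^\infty$, and all its derivatives vanish at $0$. It is strictly convex, because $r^2e^{-1/r}$ has positive first and second derivatives for $r>0$.

THEOREM 6.1. *Let $n=3$, and let $\omega$ be a modulus which does not satisfy* (O). *There are compactly supported $C^\infty$ functions $A:\Pi\to\mathbb R^3$, $\varphi:\Pi\to\mathbb R$ and a closed ball $U\subset\mathbb R^3$ such that the problem with*

$$f=u,\qquad f^0=\Lambda(u)+A(t,x)\cdot u+\varphi(t,x),\qquad l=0$$

*has a field $b$ on $\Pi$ with the following properties.*

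a) *The field has modulus $\omega$ and is $C^\infty$ except at the point $(1,0)$.*

b) *Its cost is $J\equiv0$, the functions $y,h$ are $C^\infty$ on $\Pi$, and the maximum in (1.2) is attained only at $u=b(t,x)$.*

c) *The form $\alpha$ is not closed, and $y(0,\cdot)\not\equiv0$. No line issuing from a point where $y\ne0$ is a minimizer, even among trajectories arbitrarily close to it in $C^1$.*

Proof. Take $X,a,L,\theta$ from Lemmas 6.1 and 6.2. Let $\chi\in C_c^\infty(\mathbb R^3)$ be equal to $1$ near the support of $a$. For $t<1$ put $\zeta=x/L(t)$ and

$$b(t,x)=\dot L\,\chi(\zeta)\zeta+L\dot\theta\,X(\zeta),\qquad \alpha=e^{-\theta}\sum_ia_i(\zeta)\,d\zeta_i .$$

Write $\alpha=y\cdot dx-h\,dt$. Identifying $a$ with the vector of its coefficients, we have

$$y=e^{-\theta}L^{-1}a(\zeta),\qquad h=e^{-\theta}\dot LL^{-1}a(\zeta)\cdot\zeta .$$

Set $b,y,h$ equal to zero for $t=1$. We shall verify that $b$ is a field and that $y,h$ are the functions attached to it in Section 2.

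*Regularity of the feedback.* By Lemma 6.2 a),

$$|b|\le C\min\{\omega(L),\sqrt L\},\qquad |b_x|\le C\omega(L)/L .$$

Consequently,

$$|b(t,x)-b(t,x')|\le C\min\{|x-x'|,L\}\,\frac{\omega(L)}L\le C\omega(|x-x'|).$$

Also $b=0$ for $|x|>CL(t)$. Thus $b$ is bounded and continuous on $\Pi$, and smooth except at $(1,0)$. From every point there issues exactly one solution of $\dot x=b(t,x)$, and it extends up to $t=1$. Let $U$ be a closed ball which contains the range of $b$ in its interior.

*The Lagrangian.* Put

$$E(u,b)=\Lambda(u)-\Lambda(b)-\nabla\Lambda(b)\cdot(u-b).$$

This expression is nonnegative and vanishes only for $u=b$. Define

$$f^0(t,x,u)=y(t,x)\cdot u-h(t,x)+E(u,b(t,x)). \tag{6.2}$$

This function has the required form, with

$$A=y-\nabla\Lambda(b),\qquad \varphi=\nabla\Lambda(b)\cdot b-\Lambda(b)-h .$$

By Lemma 6.2 b), c), all derivatives of $y$ and $h$ tend to $0$ uniformly as $t\to1$. Each derivative of $b$ is $O(L^{-N})$ for some $N$. Each derivative of $\Lambda$, evaluated at $b=O(\sqrt L)$, is $O(L^N)$ for every $N$. So all derivatives of $A$ and $\varphi$ tend to $0$ uniformly as well. Hence $y,h,A,\varphi$ are $C^\infty$ on $\Pi$, with compact supports, and H1 holds.

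*The maximum principle.* Let $B=\partial_t+b\cdot\partial_x$. In the coordinates $(t,\zeta)$, near the support of $\alpha$, we have $B=\partial_t+\dot\theta X$. Moreover,

$$d\alpha=e^{-\theta}(da-\dot\theta\,dt\wedge a). \tag{6.3}$$

By (6.1), $i_B\alpha=0$ and $i_Bd\alpha=0$ for $t<1$. In the coordinates $(t,x)$ these identities give

$$h=y\cdot b,\qquad \partial_ty_i+\sum_jb_j\partial_jy_i=\sum_jb_j\partial_iy_j-\partial_ih. \tag{6.4}$$

For fixed $u$ and $t<1$, the function $x\mapsto E(u,b(t,x))$ has a minimum, and hence zero gradient, wherever $b(t,x)=u$. So the last expression in (6.4) equals $f^0_{x_i}(t,x,b(t,x))$.

Along a trajectory of $b$, the function $y(t,x(t))$ therefore satisfies $\dot y=f^0_x=-H_x$ for $t<1$. It has a bounded derivative and tends to $0$ as $t\to1$. This proves (1.1). By (6.2),

$$H(t,x,y(t,x),u)=h(t,x)-E(u,b(t,x)).$$

Thus (1.2) holds, with $u=b$ as the only maximizer and $h$ as the maximum. Finally, (6.2) and (6.4) give

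$$f^0=y\cdot(u-b)+E(u,b), \tag{6.5}$$

so $J\equiv0$. This proves a) and b).

*Failure of optimality.* By (6.3), $d\alpha\not\equiv0$. Also $y(0,\cdot)\not\equiv0$, since $a\not\equiv0$.

Let $x(t)$ be the trajectory from a point $(t_0,x_0)$ at which $y_0=y(t_0,x_0)\ne0$. Choose a smooth function $j\ge0$, $j\not\equiv0$, supported in a compact subinterval of $(t_0,1)$ on which $y(t,x(t))\cdot y_0>0$. For small $\eta>0$ solve

$$\dot x_\eta=b(t,x_\eta)-\eta j(t)y_0,\qquad x_\eta(t_0)=x_0 .$$

The pair $(x_\eta,\dot x_\eta)$ is admissible. By (6.5), its running cost vanishes outside the support of $j$, and

$$I_{t_0}(x_\eta,\dot x_\eta)=-\eta\int_{t_0}^1j(t)\,y(t,x(t))\cdot y_0\,dt+O(\eta^2)<0=J(t_0,x_0).$$

As $\eta\to0$, we have $x_\eta\to x$ in $C^1$ on every interval $[t_0,t_1]$ with $t_1<1$. Since $b\to0$ uniformly as $t\to1$, the convergence holds in $C^1[t_0,1]$. ∎

THEOREM 6.2 (main theorem). *Let $n\ge3$ and let $\omega$ be a modulus. The following are equivalent:*

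a) *$\omega$ satisfies Osgood's condition* (O);

b) *in every problem in $\mathbb R^n$ satisfying H1, every field with modulus $\omega$ is exact;*

c) *in every such problem, every field with modulus $\omega$ is optimal.*

Proof. By Theorem 5.1, a) implies b) and c). If a) fails and $n=3$, Theorem 6.1 refutes both b) and c). For $n>3$, add $n-3$ coordinates $x'$ with $\dot x'=u'$, $|u'|\le1$. Add $|u'|^2$ to $f^0$, and extend the feedback by $u'=0$. ∎

## 7. Conclusions

1. The failure in Theorem 6.1 does not depend on the flatness of $\Lambda$. Put $\tau=1-t$ and repeat the construction with

$$\Lambda(u)=|u|^4,\qquad L=\tau^4,\qquad \theta=-13\log\tau .$$

Then $b=\tau^3b_0(x/\tau^4)$, $A=\tau^9A_0(x/\tau^4)$ and $\varphi=\tau^{12}\varphi_0(x/\tau^4)$, where $b_0,A_0,\varphi_0$ are smooth and compactly supported. Hence $A,\varphi\in C^2(\Pi)$, and $b$ is Hölder in $x$ with exponent $3/4$. So the Weierstrass theorem fails for a Hölder field of a Lagrangian $|\dot x|^4+A\cdot\dot x+\varphi$ with $C^2$ coefficients.

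2. In [16], a chain may contain infinitely many sprays of flights, and its exactness is derived from a first spray which reaches $t=1$. If the field of Theorem 6.1 is cut at the times $1-2^{-k}$, it splits into smooth simple sprays which fit together, along with their conjugate functions, and accumulate at $t=1$. Thus chains which are infinite towards the terminal time cannot be admitted without a further condition, even when the cost and the Hilbert form are $C^\infty$. Likewise, differentiability of whole trajectories with respect to the initial point, as used in [14], cannot be replaced by smoothness of the feedback off a thin set.

3. For $n\le2$, every field on $\Pi$ with $y,h\in C^2(\Pi)$ is exact and optimal, whatever its modulus. So three is the least dimension for an example with the properties of Theorem 6.1.

Indeed, put $b=f(t,x,\hat u(t,x))$. The function $x\mapsto h(t,x)-H(t,x,y(t,x),\hat u(t,x_0))$ has a minimum at $x_0$. Together with (1.1), this gives

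$$\partial_ty_i+\partial_ih=\sum_jb_j(\partial_iy_j-\partial_jy_i).$$

For $n=1$ this says that $\alpha$ is closed. For $n=2$ put $\Omega=\partial_1y_2-\partial_2y_1$. The identity shows that $\Omega b\in C^1$ and $\Omega_t+\operatorname{div}(\Omega b)=0$. With $S_\eta(r)=(r^2+\eta^2)^{1/2}$ we get

$$\partial_tS_\eta(\Omega)+\operatorname{div}\bigl(S_\eta'(\Omega)\,\Omega b\bigr)=\Omega S_\eta''(\Omega)\,b\cdot\nabla\Omega .$$

As $\eta\to0$, the right-hand side tends to zero pointwise and stays locally bounded. Hence $|\Omega|_t+\operatorname{div}(|\Omega|b)=0$ in the sense of distributions. If $|b|\le M$, the integral of $|\Omega|$ over the disc $|x|\le k+Mt$ is therefore nondecreasing in $t$. It vanishes at $t=1$, where $y=-\nabla l$. Thus $\Omega=0$, and $\alpha$ is closed again.

In both cases $-\alpha$ has a primitive on $\Pi$ which equals $l$ at $t=1$. Integration along the lines of the field shows that this primitive is $J$, and (5.1) gives optimality.
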